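\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{obs}{Remark}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A short proof of a rate of metastability for Xu's quadratic optimization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Firmino's rate of metastability \cite{Fir25} for Xu's iteration for quadratic optimization. The iterates are compared with a single later iterate, selected by a pigeonhole argument on the values of the objective. No projection argument, variational inequality, compactness principle or auxiliary sequence of points is needed. The resulting rate is at most Firmino's, and for accuracy $1/(k+1)$ it iterates the counterfunction $O(k^2)$ times instead of $O(k^4)$ times.
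\end{abstract}

\section{Introduction}

Let $T_0,\ldots,T_{l-1}$ be nonexpansive mappings on a real Hilbert space $H$, with a nonempty set $F$ of common fixed points. Given $u\in H$ and a bounded, self-adjoint, strongly positive linear operator $A$, consider the problem
\[
\mathrm{(P)}\qquad \min_{x\in F}\ \frac12\langle Ax,x\rangle-\langle x,u\rangle .
\]
Put $T_n:=T_{n\bmod l}$. To solve (P), Xu \cite{Xu03} used step sizes $(\alpha_n)\subset(0,1]$ and the iteration
\begin{equation}\label{iter}
x_0\in H,\qquad x_{n+1}=(I-\alpha_{n+1}A)T_{n+1}x_n+\alpha_{n+1}u .
\end{equation}
We recall his theorem for context; it is not used below.

\begin{teor}[\cite{Xu03}]\label{xu}
Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\alpha_n/\alpha_{n+l}\to1$ or $\sum|\alpha_n-\alpha_{n+l}|<\infty$, and that $F=\Fix(T_{n+l}\cdots T_{n+1})$ for all $n$. Then (P) has exactly one solution, and it is the strong limit of $(x_n)$.
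\end{teor}

The quantitative form of such a theorem sought in proof mining \cite{Koh08} is a \emph{rate of metastability}, that is, a bound in terms of $k\in\N$ and $f:\N\to\N$ on some $N$ with
\[
\forall i,j\in[N,f(N)]\ \left(\|x_i-x_j\|\le\frac1{k+1}\right).
\]
K\"ornlein \cite{Kor} found such rates for Yamada's hybrid steepest descent method. Firmino \cite[Theorem 2]{Fir25} found one for \eqref{iter} by making each step of Xu's proof quantitative, with the method of Ferreira, Leu\c{s}tean and Pinto \cite{FLP}.

We prove Firmino's theorem, with the same hypotheses and his explicit bound, by a direct argument. Each step of \eqref{iter} is a nonexpansive mapping followed by a gradient step. It follows that the iterates spend a long time near any point $y$ which is almost fixed by the $T_i$ and whose objective value is not much larger than theirs. A late iterate is almost fixed, by asymptotic regularity. By the pigeonhole principle, some late iterate also has the second property, and we take it as $y$.

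\section{Preliminaries and first results}

Throughout, $l\ge1$, and $0<\gamma\le1$ and $b_A\in\N^*$ satisfy $\|A\|\le b_A$ and $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for all $x\in H$. We rescale the objective of (P) by $2/\gamma$:
\[
g(x):=\frac1\gamma\big(\langle Ax,x\rangle-2\langle x,u\rangle\big).
\]

\begin{lemma}\label{step}
Let $0\le\alpha\le1/b_A$. Then $\|I-\alpha A\|\le1-\gamma\alpha$. Moreover, if $y,z\in H$ and $w=(I-\alpha A)z+\alpha u$, then
\begin{equation}\label{three}
\|w-y\|^2\le(1-\gamma\alpha)\|z-y\|^2+\gamma\alpha\big(g(y)-g(w)\big).
\end{equation}
\end{lemma}

\begin{proof}
The operator $B:=I-\alpha A$ is self-adjoint and $0\le\langle Bx,x\rangle\le(1-\gamma\alpha)\|x\|^2$, which gives the bound on its norm. Since $B+\alpha A=I$ and $Bz+\alpha u=w$,
\[
q(y):=\langle B(z-y),z-y\rangle+\gamma\alpha g(y)=\|y\|^2-2\langle w,y\rangle+\langle Bz,z\rangle .
\]
Hence $\|w-y\|^2=q(y)-q(w)$. Now use $q(y)\le(1-\gamma\alpha)\|z-y\|^2+\gamma\alpha g(y)$ and $q(w)\ge\gamma\alpha g(w)$.
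\end{proof}

\subsection{Quantitative definitions and lemmas}

Monotone means nondecreasing. For $f:\N\to\N$ we write $f^{(t)}$ for the $t$-th iterate of $f$, and $\tilde f(n):=\max_{i\le n}f(i)$. A real sequence $(s_n)$ tends to $s$ \emph{with rate} $\phi$ if $|s_n-s|\le1/(k+1)$ whenever $n\ge\phi(k)$.

We need only the following finite form of Xu's lemma on recursive inequalities.

\begin{lemma}\label{rec}
Let $n\le j$ and $b,s_n,\ldots,s_j\in\R$. Suppose that for $n<i\le j$ we have $\lambda_i\in[0,1]$, $c_i\ge0$ and $s_i\le(1-\lambda_i)s_{i-1}+\lambda_ib+c_i$. Then
\[
s_j\le\pi s_n+(1-\pi)b+\sum_{i=n+1}^jc_i,\qquad\text{where }\pi:=\prod_{i=n+1}^j(1-\lambda_i).
\]
\end{lemma}

\begin{proof}
Iterate $s_i-b\le(1-\lambda_i)(s_{i-1}-b)+c_i$.
\end{proof}

\subsection{Xu's iteration}

Let $(x_n)$ be given by \eqref{iter}, and write
\[
a_n:=\gamma\alpha_n,\qquad P(n,j):=\prod_{i=n+1}^j(1-a_i),\qquad \tilde T_n:=T_{n+l}\cdots T_{n+1}.
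\]
Suppose that $Q\in\N$ satisfies $\alpha_i\le1/b_A$ for all $i>Q$. Fix $p\in F$ and $K\in\N^*$ with
\begin{equation}\label{defK}
K\ge\max\left\{\|x_Q-p\|,\frac{\|u-Ap\|}{\gamma}\right\}.
\end{equation}
Let $D$ be the closed ball with centre $p$ and radius $K$, and let $M:=(b_A+1)K$. Each $T_i$ maps $D$ into itself, since it is nonexpansive and fixes $p$.

\begin{lemma}\label{bound}
We have $x_n\in D$ for all $n\ge Q$, and $\|u-Az\|\le M$ for all $z\in D$.
\end{lemma}

\begin{proof}
By \eqref{defK}, $x_Q\in D$. If $i>Q$ and $x_{i-1}\in D$, then Lemma \ref{step} gives
\[
\|x_i-p\|=\|(I-\alpha_iA)(T_ix_{i-1}-p)+\alpha_i(u-Ap)\|\le(1-a_i)K+a_iK=K.
\]
For $z\in D$ we have $\|u-Az\|\le\|u-Ap\|+b_AK\le M$.
\end{proof}

\subsection{Quantitative hypotheses}

We use the conditions of \cite{Fir25}. As there, all the rates are monotone in each argument.
\begin{itemize}[leftmargin=4.5em]
\item[(C1q)] $\alpha_n\to0$ with rate $\sigma_1$.
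\item[(C2q)] $\sum_{i=0}^{\sigma_2(k)}\alpha_i\ge k$ for all $k$.
\item[(C2q*)] For each $m$, $\prod_{i=m}^n(1-\gamma\alpha_i)\to0$ with rate $\sigma_2^*(m,\cdot)$.
\item[(C3q)] $\alpha_n/\alpha_{n+l}\to1$ with rate $\sigma_3$.
\item[(C4q)] $\sum_{i>\sigma_4(k)}|\alpha_i-\alpha_{i+l}|\le1/(k+1)$ for all $k$.
\end{itemize}
From now on (C1q) holds, so we may and do take
\[
Q:=\max\{\sigma_1(b_A-1)-1,0\}.
\]

\begin{lemma}\label{div}
Assume (C2q). Let $n,q,t\in\N$ and $L>0$ satisfy $t\ge n+1+L/\gamma$. If $j\ge\sigma_2(t+q)-q$, then $j>n$ and $P(n,j)\le e^{-L}$.
\end{lemma}

\begin{proof}
We have $\sum_{i=0}^{j+q}\alpha_i\ge t+q$, and each term is at most $1$, so $j\ge t-1>n$. Removing the first $n+1$ and the last $q$ terms leaves $\sum_{i=n+1}^j\alpha_i\ge L/\gamma$. Now use $1-a_i\le e^{-\gamma\alpha_i}$.
\end{proof}

\section{Connection with earlier results}

The closest earlier proofs obtain the point with which the iterates are compared in one of two ways.

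The first is Kohlenbach's quantitative projection argument \cite{Koh11}, on which \cite{Kor,FLP,Fir25} are based. One finds an approximate minimizer among the approximate fixed points, shows that convex combinations of approximate fixed points are again approximately fixed, and deduces an approximate variational inequality. This is then combined with asymptotic regularity and a quantitative form of Xu's lemma. Passing to the variational inequality squares the required accuracy, which accounts for the factor $(k+1)^4$ in Corollary \ref{fir} below.

The second is to introduce Browder's implicitly defined points $z_t=tu+(1-t)Tz_t$, prove that they are metastable \cite[Theorem 4.2]{Koh11}, and transfer this to the explicit iteration. It was used for the Halpern iteration of a single mapping by Kohlenbach and Leu\c{s}tean \cite{KL12}, and recently for a generalization by Dumitru and Leu\c{s}tean \cite{DL26}, again with an iteration count of order $k^4$. Kohlenbach and Pinto \cite{KP} convert rates for Halpern iterations into rates for their viscosity versions.

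We use neither construction, but our tools are familiar. Inequality \eqref{three} is the quadratic case of the standard estimate for a gradient step on a strongly convex function (see \cite{BT,CP}). The proof of Proposition \ref{asreg} is Xu's argument, with Firmino's rates. The pigeonhole step is the one behind the finite convergence principle \cite{Tao,Koh08}. An approximate infimum along the sequence itself also occurs in the analysis of Birkhoff's proof of the mean ergodic theorem in \cite{KL09}. What is new, to our knowledge, is that \eqref{three} allows a later iterate to serve as the comparison point.

\section{Main results}

The hypotheses of the next theorem are exactly those of \cite[Theorem 2]{Fir25}, and $k_0,\sigma,\tilde\phi,\Phi,\Sigma,\psi,\Psi$ are as defined there.

\begin{teor}\label{main}
Let (C1q), (C2q) and (C3q) hold, and let $K$ satisfy \eqref{defK}. Let $\tau:\N\to\N$ be monotone and such that, for all $k,m\in\N$ and $x\in D$,
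\begin{equation}\label{tau}
\|x-\tilde T_mx\|\le\frac1{\tau(k)+1}\quad\Longrightarrow\quad\max_{i<l}\|x-T_ix\|<\frac1{k+1}.
\end{equation}
Then for all $k\in\N$ and $f:\N\to\N$,
\begin{equation}\label{meta}
\exists N\le\Lambda(k,f)\ \forall i,j\in[N,\tilde f(N)]\ \left(\|x_i-x_j\|\le\frac1{k+1}\right),
\end{equation}
where
\begin{gather*}
\Lambda(k,f)=\sigma\big(k_0,\tilde\phi(G^{(r)}(0))\big),\qquad r=12K^2(k+1)^2,\\
G(m)=48K(k+1)^2\,\tilde f\big(\sigma(k_0,\tilde\phi(m))\big),\qquad k_0=4(k+1)^2-1,
\end{gather*}
and
\begin{align*}
\sigma(k,n)&=\sigma_2\left(\left\lceil\frac{n+\lceil\ln(12K^2(k+1))\rceil}{\gamma}\right\rceil+Q+1\right)-Q,\\
\tilde\phi(k)&=\Phi(\tau(k)),\\
\Phi(k)&=\max\{\Sigma((l+1)(k+1)-1),\Psi((l+1)(k+1)-1)\},\\
\Sigma(k)&=\sigma_2\left(\left\lceil\frac{\psi(2k+1)+\lceil\ln(4K(k+1))\rceil}{\gamma}\right\rceil+Q+l+1\right)-l,\\
\psi(k)&=\max\{\sigma_3(\lceil M/\gamma\rceil(k+1)-1)-Q-1,0\},\\
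\Psi(k)&=\max\{\sigma_1(M(k+1)-1)-1,0\}.
\end{align*}
\end{teor}

The number $r$ of iterations depends only on $K$ and $k$, and $\Lambda$ involves no bounds on $\|u\|$ or $\|p\|$. Firmino's theorem follows by comparing the two rates.

\begin{cor}[{\cite[Theorem 2]{Fir25}}]\label{fir}
Under the hypotheses of Theorem \ref{main}, let $b_U,b_p\in\N^*$ be bounds on $\|u\|$ and $\|p\|$. Then \eqref{meta} holds with $\Lambda$ replaced by
\[
\Omega(k,f)=\sigma\big(k_0,\tilde\phi(24K(h^{(E)}(0)+1)^2)\big)+Q,
\]
where $\tilde K=K+b_p$, $K_m=24K(m+1)^2$ and
\begin{align*}
E&=2^83^3b_AK^2\left(\left\lceil\tfrac12b_A\tilde K^2\right\rceil+2b_U\tilde K\right)\lceil1/\gamma\rceil^2(k+1)^4,\\
h(m)&=\max\{\eta(k_0,\tilde\phi(K_m),\tilde f),\tilde f(\sigma(k_0,\tilde\phi(K_m))),K_m\}+1,\\
\eta(k,n,f)&=\max\{24K(k+1)(f(\sigma(k,n))+1),f(\sigma(k,n)),6k+5\}.
\end{align*}
In fact, $\Lambda(k,f)\le\Omega(k,f)-Q$.
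\end{cor}

The same proof covers the other conditions on the step sizes.

\begin{teor}\label{variants}
Theorem \ref{main} remains true after each of the following changes.
\begin{enumerate}[(i)]
\item Replace (C3q) by (C4q), let $\nu:=\max\{Q,\sigma_4(2M(k+1)-1)\}$, and take
\[
\Sigma(k)=\sigma_2\left(\nu+l+1+\left\lceil\frac{\ln(4K(k+1))}{\gamma}\right\rceil\right).
\]
\item Replace (C2q) by (C2q*), let $\nu:=\psi(2k+1)+Q$, and take
\begin{align*}
\sigma(k,n)&=\sigma_2^*(n+1,12K^2(k+1)-1),\\
\Sigma(k)&=\sigma_2^*(\nu+l+1,4K(k+1)-1)-l.
\end{align*}
\item Make both replacements, with $\nu$ as in (i) and $\sigma,\Sigma$ as in (ii).
\end{enumerate}
\end{teor}

\begin{obs}
These are the hypotheses of Theorems 4, 3 and 5 of \cite{Fir25}, respectively. In (i) we require $\nu\ge Q$, since Lemma \ref{bound} applies only from $Q$ on. If $\sigma_4\ge Q$, which can be arranged by enlarging $\sigma_4$, our $\Sigma$ is Firmino's and the proof of Corollary \ref{fir} gives his bound. In (ii) and (iii) the arguments of $\sigma_2^*$ differ from those printed in \cite{Fir25}, one of which is not an integer, and we make no literal comparison of the bounds.
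\end{obs}

\begin{cor}\label{limit}
Under the hypotheses of Theorem \ref{main} or Theorem \ref{variants}, $(x_n)$ converges strongly, and its limit is the only solution of (P).
\end{cor}

\section{Proofs of the main results}

The proof has three steps.
\begin{enumerate}[leftmargin=4.5em]
\item[Step 1:] Late iterates are almost fixed by every $T_i$.
\item[Step 2:] The distance from the iterates to an almost fixed point is controlled by the values of $g$.
\item[Step 3:] Step 2 is applied to a suitable late iterate.
\end{enumerate}
We write $d(y):=\max_{i<l}\|y-T_iy\|$.

\subsection{Rates of asymptotic regularity}

\begin{prop}\label{asreg}
Under the hypotheses of Theorem \ref{main}, $\tilde\phi$ is monotone, $\tilde\phi\ge Q$, and $d(x_n)\to0$ with rate $\tilde\phi$.
\end{prop}

\begin{proof}
The $\sigma_i$ and $\tau$ are monotone, so $\tilde\phi$ is monotone and $\Psi\ge Q$. Hence also $\tilde\phi\ge Q$.

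Let $s_i:=\|x_{i+l}-x_i\|$. For $i>Q$ we have, since $T_{i+l}=T_i$,
\[
x_{i+l}-x_i=(I-\alpha_{i+l}A)(T_ix_{i+l-1}-T_ix_{i-1})+(\alpha_{i+l}-\alpha_i)(u-AT_ix_{i-1}).
\]
By Lemmas \ref{step} and \ref{bound},
\begin{equation}\label{shift}
s_i\le(1-a_{i+l})s_{i-1}+M|\alpha_{i+l}-\alpha_i|.
\end{equation}
Fix $k$ and let $\nu:=\psi(2k+1)+Q$. For $i>\nu$, (C3q) bounds the last term of \eqref{shift} by $a_{i+l}/(2(k+1))$. As $s_\nu\le2K$, Lemma \ref{rec} gives
\begin{equation}\label{shift2}
s_j\le2K\,P(\nu+l,j+l)+\frac1{2(k+1)}\qquad(j\ge\nu).
\end{equation}
Lemma \ref{div}, with $n=\nu+l$, $q=0$ and $L=\ln(4K(k+1))$, shows that
\begin{equation}\label{Sig}
j\ge\Sigma(k)\quad\Longrightarrow\quad j>\nu\ \text{ and }\ P(\nu+l,j+l)\le\frac1{4K(k+1)}.
\end{equation}
Thus $\|x_{n+l}-x_n\|\le1/(k+1)$ for $n\ge\Sigma(k)$.

Next, $x_i-T_ix_{i-1}=\alpha_i(u-AT_ix_{i-1})$. So for $n\ge\Psi(k)$, nonexpansiveness, Lemma \ref{bound} and (C1q) give
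\[
\|x_{n+l}-\tilde T_nx_n\|\le\sum_{i=n+1}^{n+l}\|x_i-T_ix_{i-1}\|\le M\sum_{i=n+1}^{n+l}\alpha_i\le\frac l{k+1}.
\]
Adding the two estimates, with $(l+1)(k+1)-1$ in place of $k$, we obtain $\|x_n-\tilde T_nx_n\|\le1/(k+1)$ for $n\ge\Phi(k)$. These $x_n$ lie in $D$, so \eqref{tau} finishes the proof.
\end{proof}

\subsection{The distance to an almost fixed point}

For every $x\in H$, \eqref{defK} gives
\begin{equation}\label{lower}
\begin{split}
g(x)-g(p)&=\frac1\gamma\big(\langle A(x-p),x-p\rangle-2\langle u-Ap,x-p\rangle\big)\\
&\ge\|x-p\|^2-2K\|x-p\|\ge-K^2.
\end{split}
\end{equation}
In particular, the numbers $\mu_n:=\inf_{i\ge n}g(x_i)$ are finite.

\begin{prop}\label{key}
Assume (C1q) and either (C2q) or (C2q*). For $y\in D$ and $Q\le n\le j$,
\begin{equation}\label{keyeq}
\|x_j-y\|^2\le4K^2P(n,j)+\big(1-P(n,j)\big)\big(g(y)-\mu_n\big)+4Kj\,d(y).
\end{equation}
Moreover, $g(p)-K^2\le\mu_n\le g(p)$ for all $n\ge Q$.
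\end{prop}

\begin{proof}
Let $i>n$ and $z:=T_ix_{i-1}$. Then $\|z-y\|\le\|x_{i-1}-y\|+d(y)$. Both norms are at most $2K$, so $\|z-y\|^2\le\|x_{i-1}-y\|^2+4Kd(y)$. By \eqref{three} and $g(x_i)\ge\mu_n$,
\[
\|x_i-y\|^2\le(1-a_i)\|x_{i-1}-y\|^2+a_i\big(g(y)-\mu_n\big)+4Kd(y).
\]
Lemma \ref{rec} now gives \eqref{keyeq}.

Take $y=p$ in \eqref{keyeq} and let $j\to\infty$. Since $d(p)=0$ and $P(n,j)\to0$, we get $\mu_n\le g(p)$. The lower bound on $\mu_n$ follows from \eqref{lower}.
\end{proof}

\subsection{Rates of metastability}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $k$ and $f$, and let $\varepsilon:=1/(12(k+1)^2)$, so that $r\varepsilon=K^2$. Lemma \ref{div}, with $q=Q$ and $L=\ln(12K^2(k_0+1))=\ln(4K^2/\varepsilon)$, shows that
\begin{equation}\label{sig}
j\ge\sigma(k_0,n)\quad\Longrightarrow\quad j>n\ \text{ and }\ 4K^2P(n,j)\le\varepsilon .
\end{equation}
Put $m_t:=G^{(t)}(0)$ and $n_t:=\tilde\phi(m_t)\ge Q$. Both sequences are monotone, because $G$ and $\tilde\phi$ are monotone and $m_0=0$.

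By Proposition \ref{key}, the numbers $\mu_{n_0},\ldots,\mu_{n_{r+1}}$ lie in an interval of length $r\varepsilon$. Hence $\mu_{n_{t+1}}<\mu_{n_t}+\varepsilon$ for some $t\le r$. Let
\[
N:=\sigma(k_0,n_t)\le\sigma(k_0,n_r)=\Lambda(k,f),
\]
and note that $m_{t+1}=G(m_t)=4K\tilde f(N)/\varepsilon$.

By the definition of $\mu_{n_{t+1}}$, there is an iterate $y$, of index at least $n_{t+1}$, with $g(y)-\mu_{n_t}<\varepsilon$. It lies in $D$, and $d(y)\le1/(m_{t+1}+1)$ by Proposition \ref{asreg}. Thus $4K\tilde f(N)\,d(y)\le\varepsilon$.

For $n=n_t$ and $j\in[N,\tilde f(N)]$, each of the three terms on the right of \eqref{keyeq} is therefore at most $\varepsilon$, and
\[
\|x_j-y\|\le\sqrt{3\varepsilon}=\frac1{2(k+1)}.
\]
The triangle inequality gives \eqref{meta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fir}]
The first entry in the definition of $\eta$ gives $h(m)\ge G(K_m)\ge G(m)$. Since $G$ is monotone and $r\le E$, it follows that
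\[
G^{(r)}(0)\le G^{(E)}(0)\le h^{(E)}(0)\le24K(h^{(E)}(0)+1)^2.
\]
Apply the monotone function $\sigma(k_0,\tilde\phi(\cdot))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variants}]
The new $\sigma$ and $\Sigma$ are monotone, so only \eqref{shift2}, \eqref{Sig} and \eqref{sig} need to be checked. Under (C4q), \eqref{shift2} follows from \eqref{shift} and Lemma \ref{rec} with $b=0$ and $c_i=M|\alpha_{i+l}-\alpha_i|$. In case (i), \eqref{Sig} and \eqref{sig} follow from Lemma \ref{div} as before. In cases (ii) and (iii) they are instances of (C2q*); the strict inequalities between indices hold because a product smaller than $1$ is not empty.
\end{proof}

\begin{proof}[Proof of Corollary \ref{limit}]
A metastable sequence is Cauchy, so $(x_n)$ has a limit $x^*$. As $d(x_n)\to0$, we have $x^*\in F$, and by continuity $\mu_n\to g(x^*)$. Proposition \ref{key} does not involve $\tau$, so it holds for every $p\in F$, with a corresponding $K$. Taking $y=p$ in \eqref{keyeq} and letting $j\to\infty$ and then $n\to\infty$, we get
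\[
\|x^*-p\|^2\le g(p)-g(x^*)\qquad\text{for all }p\in F.
\]
Hence $x^*$ is the only minimizer of $g$ on $F$.
\end{proof}

\end{document}
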